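\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\medskip\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Sharp Stability Bounds and Best Uniform Convergence Rates for Sparse
Tensor-Product Wavelet Series Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We show how far the sup-norm stability of wavelet least squares,
proved by \cite{CC} for full tensor products, extends to finite sums of tensor
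products. The wavelets are continuous Daubechies wavelets, and the design
density varies by a factor of at most $\kappa$, a sufficiently large constant.
With two regressors, the worst-case sup norm of the $L^2$ projection is
exponential in the number of tensor products needed to span the sieve. For
i.i.d.\ data with Gaussian errors, $d\ge2$ regressors and mixed smoothness
$p>1/2$ (below the order of the wavelet), the best uniform rate of least
squares over all these sieves is
$n^{-p/(2p+1)}\exp\{\Theta(\sqrt{\log\kappa\,\log n})\}$. This exceeds the
minimax rate by more than any power of $\log n$. One design density and one
regression function give the lower bound for all these sieves at once. The
usual hyperbolic cross does much worse: as $\kappa\to\infty$ its best rate
exponent falls to $(2p-1)/(4p)$, a loss of half a derivative.
\bigskip

\noindent\textbf{JEL Classification:} C13, C14

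\medskip\noindent\textbf{Keywords:} Series least squares; Uniform convergence
rates; Lower bounds; Lebesgue constants; Wavelets; Hyperbolic cross; Mixed
smoothness
\end{abstract}

\section{Introduction}

Consider the regression model
\begin{equation}\label{model}
Y_i=h_0(X_i)+\epsilon_i,\qquad E[\epsilon_i|X_i]=0,
\end{equation}
where $X_i\in[0,1]^d$ has a density $f$ that is bounded away from zero and
infinity. The sup-norm bias of a series least squares (LS) estimator of $h_0$
is controlled by the sup norm of the $L^2(f)$ projection onto the sieve, also
called the Lebesgue constant. \citet[Theorem 5.1]{CC} prove that this norm is
bounded for full tensor products of compactly supported wavelet spaces, with no
further condition on $f$. They deduce that wavelet LS attains the optimal
uniform rate of \cite{Stone1982}.

Full tensor products suffer from the curse of dimensionality. The standard
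remedy is to use a sum of tensor products, each fine in some coordinates and
coarse in the others. The best known example is the hyperbolic cross, or sparse
grid \citep{DKT,BG}. If $h_0$ has mixed smoothness $p$, then LS on the
hyperbolic cross converges in $L^2$ at the univariate rate
\[
r_n=n^{-p/(2p+1)},
\]
up to logarithmic factors. These sieves have orthonormal, compactly supported
bases and obey the same bound $\sup_x\|b^K(x)\|\lesssim\sqrt K$ as full tensor
products. It is natural to expect the stability theorem and the optimal uniform
rate to carry over, at least up to logarithms. We show that they do not, and we
find what replaces them.

Let $\kappa$ bound the ratio $\sup f/\inf f$, and call the maximal tensor
products in a sieve its \emph{corners}. Our first result bounds the logarithm
of the Lebesgue constant by a multiple of $\ell_\kappa+\log\kappa$, where
$\ell_\kappa$ adds up the gaps between the resolution levels of the corners,
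each gap truncated at $\log_2\kappa$. This holds in every dimension. For two
regressors and large $\kappa$ we prove a lower bound of the same order, up to
an additive multiple of $\log\kappa$, for every such sieve. In that setting,
stability holds if and only if the number of corners is bounded.

Our second result gives the best uniform rate of LS over all these sieves, for
i.i.d.\ data with Gaussian errors, $d\ge2$, large $\kappa$, and $p$ between
$1/2$ and the order of the wavelet. A sieve with few corners is stable but has
too many terms, while a sieve that follows the hyperbolic cross closely has
many corners. The best compromise has error
\[
r_n\exp\big\{\Theta\big(\sqrt{\log\kappa\,\log n}\big)\big\}.
\]
It is attained by a cross whose resolution levels are about
$\sqrt{\log\kappa\,\log n}$ apart. The lower bound holds for one fixed pair
$(f,h_0)$, even if an oracle selects the sieve after seeing the data. The extra
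factor is a cost of using LS: a different estimator attains $r_n$ up to
logarithms without knowledge of $f$.

Our third result concerns the hyperbolic cross itself. A fixed bounded density
can make its Lebesgue constant as large as $K^{1/2-\varepsilon}$, for any given
$\varepsilon>0$. So the factor $\sqrt K$ in the general bias bounds of
\cite{Newey1997} and \citet[Remark 2.5]{CC} cannot be improved by a power of
$K$, even for a standard sieve of compactly supported wavelets. In the setting
of the previous paragraph, the best rate exponent of LS on the hyperbolic
cross, in the worst case over bounded designs, is exactly $(2p-1)/(4p)$.

Stability was established for splines by \cite{Huang2003}, for local polynomial
partition series by \cite{BCCK}, and for general partitioning-based series by
\cite{CFF}. In these results the sieve has a single resolution in each
coordinate. LS with hyperbolic wavelets is studied by \cite{KUV} and
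\cite{LPU}, mainly under $L^2$ loss. Examples of instability are known for
other spaces. \cite{Oswald} gives one for linear splines on degenerate
triangulations, and \cite{Denisov} shows that orthogonal polynomials can grow
under weights bounded above and below. The closest result is Theorem 5 of
\cite{MS}, in which a bounded change of measure makes the Lebesgue constant of
specially built features exponentially large. We return to it at the end of
Section \ref{s-rates}.

Our upper bound starts from the off-diagonal decay of inverse Gram matrices
\citep{DMS}, which is also the tool used by \cite{CC}. We add an induction over
the shapes of the boxes on which the projection is averaged. For the lower
bound we write down a solution of the normal equations and then read off the
density, a device familiar from counterexamples for elliptic equations
\citep{Meyers}. The main step is a local construction that amplifies the
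solution as it passes from one corner to the next. We make no claim about lower
bounds for Haar or spline sieves, or for $\kappa$ close to one.

Section \ref{s-rates} states the convergence rates and Section \ref{s-stable}
the stability bounds. Section \ref{s-review} collects the properties of
wavelets that we use. All proofs are in Section \ref{s-proofs}.

\paragraph{Notation:}
$\|\cdot\|_q$ is the norm of $L^q$ under Lebesgue measure, and $\|\cdot\|$ is
the Euclidean or spectral norm. For an operator, $\|\cdot\|_\infty$ is its norm
on $L^\infty$. For an integer vector $j$ we put $|j|=j_1+\dots+j_d$.
Inequalities, maxima $\vee$ and minima $\wedge$ of vectors are coordinatewise.
Positive constants $c,C,\kappa_0$ depend only on $d$, $p$ and the wavelet, and
$c,C$ may change from line to line. We write wpa1 for ``with probability
approaching one'' as $n\to\infty$ with $\kappa$ fixed, and
$L_\kappa=\log_2\kappa$.

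\section{Uniform Convergence Rates}\label{s-rates}

\subsection{Estimator and assumptions}

Let $V_j$, $j\ge j_0$, be the $2^j$-dimensional wavelet spaces on $[0,1]$ of
\cite{CDV}, built from a Daubechies pair of order $N\ge2$ (see Section
\ref{s-review}). An \emph{index set} is a finite nonempty set
$\Lambda\subset\{j_0,j_0+1,\dots\}^d$ that is closed downwards. Its maximal
elements are its \emph{corners}. The associated sieve is
\[
B_\Lambda=\sum_{j\in\Lambda}V_{j_1}\otimes\dots\otimes V_{j_d},\qquad
K=\dim B_\Lambda .
\]
Every finite sum of tensor products of the spaces $V_j$ has this form. The
series LS estimator $\widehat h_\Lambda$ is any minimizer of
$\sum_{i=1}^n(Y_i-h(X_i))^2$ over $h\in B_\Lambda$.

The wavelet sieves of \cite{CC} have one corner. The \emph{hyperbolic cross} is
$\Lambda_J=\{j:|j|\le J\}$, for which $K\asymp J^{d-1}2^J$. For an integer
$s\ge1$, the \emph{cross with step $s$}, denoted $\Lambda_{J,s}$, is the
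smallest index set containing
\[
\big\{j\in\{j_0,j_0+s,j_0+2s,\dots\}^d:\ |j|\le J+ds\big\}.
\]
Rounding coordinates upwards shows that
$\Lambda_J\subseteq\Lambda_{J,s}\subseteq\Lambda_{J+ds}$.

Let $\cF(\kappa)$ be the set of densities on $[0,1]^d$ with
$\sup f\le\kappa\inf f$. Let $\nabla^N_{l,\tau}$ be the $N$th difference with
step $\tau$ in coordinate $l$. For $0<p<N$ and continuous $h$, put
\[
\|h\|_{\cH^p}=\max_{A\subseteq\{1,\dots,d\}}\ \sup_{x,\tau}\
\Big|\Big(\prod_{l\in A}\tau_l^{-p}\,\nabla^N_{l,\tau_l}\Big)h(x)\Big|,
\]
where the supremum is over those $x$ and $\tau_l>0$ for which the differences
are defined. The unit ball $\cH^p$ of this norm is the usual
H\"older--Zygmund class of mixed smoothness $p$.

\begin{assumption}\label{a-data}
(i) $\{(X_i,Y_i)\}_{i=1}^n$ is i.i.d.\ and $d\ge2$, (ii) $X_i$ has a density
$f\in\cF(\kappa)$, where $\kappa\ge2$, (iii) $\epsilon_i\sim N(0,1)$ is
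independent of $X_i$.
\end{assumption}

\begin{assumption}\label{a-smooth}
$h_0\in\cH^p$ with $1/2<p<N$.
\end{assumption}

The class $\cH^p$ contains a univariate H\"older ball, so by \cite{Stone1982}
the minimax sup-norm rate is no faster than $r_n$. The following benchmark
shows that $r_n$ is attainable up to logarithms. One fits a sieve that is too
large and then discards the fine coefficients.

\begin{proposition}\label{p-bench}
Let Assumptions \ref{a-data} and \ref{a-smooth} hold, and let
$2^J\asymp n^{1/(2p+1)}$ and $2^{J'}\asymp n^{1/(2p)}$. Let $\bar h$ be the
orthogonal projection of $\widehat h_{\Lambda_{J'}}$ onto $B_{\Lambda_J}$ under
Lebesgue measure. Then $\|\bar h-h_0\|_\infty\le r_n(\log n)^C$ wpa1, uniformly
over $f\in\cF(\kappa)$ and $h_0\in\cH^p$.
\end{proposition}

\subsection{The best rate over all index sets}

No choice of $\Lambda$ allows LS itself to match this benchmark.

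\begin{theorem}\label{t-best}
Consider the model of Assumptions \ref{a-data} and \ref{a-smooth}.
\begin{itemize}
\item[(1)] Let $J=\lfloor(\log_2n)/(2p+1)\rfloor$ and
$s=\lceil\sqrt{JL_\kappa}\,\rceil$. Then, uniformly over $f\in\cF(\kappa)$ and
$h_0\in\cH^p$,
\[
\|\widehat h_{\Lambda_{J,s}}-h_0\|_\infty\le
n^{-p/(2p+1)}\exp\big\{C\sqrt{\log\kappa\,\log n}\big\}\quad\text{wpa1}.
\]
\item[(2)] For every $\kappa\ge\kappa_0$ there are $f\in\cF(\kappa)$ and
$h_0\in\cH^p$, not depending on $n$, such that
\[
\inf_\Lambda\|\widehat h_\Lambda-h_0\|_\infty\ge
n^{-p/(2p+1)}\exp\big\{c\sqrt{\log\kappa\,\log n}\big\}\quad\text{wpa1},
\]
where the infimum is over all index sets and all LS solutions.
\end{itemize}
\end{theorem}

The infimum in part (2) is taken inside the probability. The bound therefore
covers cross-validation and every other data-driven choice of $\Lambda$.

\begin{remark}
Knowledge of $\kappa$ is not needed for the rate $r_nn^{o(1)}$. With
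$s=\lceil\sqrt J\,\rceil$, the proof of part (1) gives the bound
$r_n\exp\{C(\log\kappa)\sqrt{\log n}\}$ for every $\kappa\ge2$.
\end{remark}

\subsection{The best rate for the hyperbolic cross}

\begin{theorem}\label{t-cross}
Consider the model of Assumptions \ref{a-data} and \ref{a-smooth}.
\begin{itemize}
\item[(1)] If $2^J\asymp n^{1/(2p)}$, then, uniformly over $f\in\cF(\kappa)$
and $h_0\in\cH^p$,
\[
\|\widehat h_{\Lambda_J}-h_0\|_\infty\le n^{-(2p-1)/(4p)}(\log n)^C
\quad\text{wpa1}.
\]
\item[(2)] For every $\varepsilon>0$ there are $\kappa<\infty$,
$f\in\cF(\kappa)$ and $h_0\in\cH^p$, not depending on $n$, such that
\[
\inf_J\|\widehat h_{\Lambda_J}-h_0\|_\infty\ge n^{-(2p-1)/(4p)-\varepsilon}
\quad\text{wpa1}.
\]
\end{itemize}
\end{theorem}

The exponent $(2p-1)/(4p)$ is the univariate exponent for smoothness $p-1/2$.
For $p=1$ the worst-case exponent of the hyperbolic cross is $1/4$, while that
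of the cross with a growing step is $1/3$. For $d=2$ and $1/2<p<1$ we have
$(2p-1)/(4p)<p/(2p+2)$, so the hyperbolic cross can even be slower than the
full tensor product it is meant to improve on.

\medskip
\textbf{Comparison with related results}. Theorem \ref{t-cross}(1) is what one
obtains by combining a sharp variance bound, such as Lemma 2.3 of \cite{CC},
with the general $\sqrt K$ bound on the Lebesgue constant. The content of the
theorem is part (2), which shows that this argument gives the right exponent.

\citet[Theorem 5]{MS} construct $K$ features on $2(K-1)$ points, and two
designs with a bounded density ratio, such that the Lebesgue constant is
bounded under one design and exponential in $K$ under the other. Their features
and designs change with $K$, and the orthonormalized features must have
exponentially large sup norm. Our examples use standard sieves with
$\sup_x\|b^K(x)\|\lesssim\sqrt K$, one density and one smooth regression
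function, and they come with matching upper bounds. \cite{MS} also reduce
amplification by fitting additional features, an idea related to Proposition
\ref{p-bench}. For Legendre polynomial sieves, \cite{Peng} shows that ridge
regression misses the optimal uniform rate for all tuning parameters, and that
a Sobolev penalty restores it.

\section{Sup-norm stability of projections onto sums of tensor products}
\label{s-stable}

Let $P_{\Lambda,f}$ be the orthogonal projection onto $B_\Lambda$ in $L^2(f)$.
For each $l\le d$, let $\gamma_{l,0}<\gamma_{l,1}<\dots<\gamma_{l,T_l}$ be the
distinct values taken by the $l$th coordinates of the corners of $\Lambda$.
Define the \emph{truncated length}
\[
\ell_\kappa(\Lambda)=\sum_{l=1}^d\sum_{t=1}^{T_l}
\min\{\gamma_{l,t}-\gamma_{l,t-1},\ L_\kappa\}.
\]

\subsection{Upper and lower bounds}

\begin{theorem}\label{t-upper}
For every $d\ge1$, $\kappa\ge2$ and index set $\Lambda$,
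\[
\sup_{f\in\cF(\kappa)}\log_2\|P_{\Lambda,f}\|_\infty\le
C\ell_\kappa(\Lambda)+CL_\kappa .
\]
\end{theorem}

With one corner we have $\ell_\kappa(\Lambda)=0$, and we recover Theorem 5.1 of
\cite{CC}. For two regressors the bound has a converse.

\begin{theorem}\label{t-lower}
Let $d=2$ and $\kappa\ge\kappa_0$. For every index set $\Lambda$,
\[
\sup_{f\in\cF(\kappa)}\log_2\|P_{\Lambda,f}\|_\infty\ge
c\,\ell_\kappa(\Lambda)-CL_\kappa .
\]
\end{theorem}

If $d=2$ and $\Lambda$ has $T+1$ corners, then
$2T\le\ell_\kappa(\Lambda)\le2TL_\kappa$. This gives the following corollary.

\begin{corollary}
Let $d=2$ and fix $\kappa\ge\kappa_0$. Along any sequence of index sets,
$\sup_{f\in\cF(\kappa)}\|P_{\Lambda,f}\|_\infty$ is bounded if and only if the
number of corners is bounded. If the number of corners tends to infinity, the
logarithm of this supremum is of the same order as that number.
\end{corollary}

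For every index set we also have $\|P_{\Lambda,f}\|_\infty\le C\sqrt{\kappa K}$
(see Section \ref{s-review}). The hyperbolic cross nearly attains this bound.

\begin{theorem}\label{t-half}
Let $d\ge2$ and $\kappa\ge\kappa_0$. There are a number $\alpha$ with
$\frac12-C/L_\kappa\le\alpha<\frac12$, a density $f\in\cF(\kappa)$ and, for
each $0<p<N$, a function $h_0\in\cH^p$ such that for all large $J$,
\[
\|P_{\Lambda_J,f}\|_\infty\ge2^{\alpha J},\qquad
\|P_{\Lambda_J,f}h_0-h_0\|_\infty\ge2^{(\alpha-p)J}.
\]
\end{theorem}

In particular, if $p<1/2$ and $\kappa$ is large, the population LS
approximations of $h_0$ are unbounded in sup norm.

\subsection{Construction of unfavorable designs}

All our lower bounds come from one construction, which involves only the first
two regressors. Given an integer $m_0$, a \emph{chain} is a sequence of integer
pairs $(i_t,k_t)$, $0\le t\le T$, with $T\ge1$ and
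\[
i_{t+1}-i_t\ge m_0,\qquad g_t:=k_t-k_{t+1}\ge m_0\qquad(0\le t<T).
\]
The chain \emph{borders} $\Lambda$ if
$k_t=\max\{k:(i_t,k,j_0,\dots,j_0)\in\Lambda\}$ for every $t$. A dyadic square
$Q\subseteq[1/4,1/2]^2$ is \emph{admissible} for the chain if its side is at
least $2^{m_0-\min(i_0,k_T)}$. Functions of two variables are regarded as
functions on $[0,1]^d$ that do not depend on the other coordinates.

\begin{proposition}\label{p-chain}
There are constants $C_0\ge1$ and $m_0\ge4C_0$, depending only on the wavelet,
with the following property. Take a chain, an admissible square $Q$ and an
integer $m\ge m_0$. There are a measurable function $w:Q\to[1/2,2^{C_0m}]$ and
a smooth function $\eta$ supported in the interior of $Q$ such that:
\begin{itemize}
\item[(i)] $\|\eta\|_\infty\le1$ and $\|\eta\|_{\cH^p}\le C2^{p(i_T+k_T)}$ for
$0<p<N$;
\item[(ii)] if the chain borders $\Lambda$, if $f$ is a density of two
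variables, bounded away from zero and infinity and proportional to $w$ on $Q$,
and if $h$ is a bounded function of two variables equal to $\eta$ on $Q$, then
\begin{equation}\label{gain}
\min\big\{\|P_{\Lambda,f}h\|_\infty,\ \|P_{\Lambda,f}h-h\|_\infty\big\}\ge
c\prod_{t=0}^{T-1}2^{\min(g_t,m)/2-C_0}.
\end{equation}
\end{itemize}
\end{proposition}

The construction works like a lever. We put a large weight on two thin strips,
one on each side of a zero of a function in the sieve. The contributions of the
two strips to the normal equations are large, but they almost cancel at the
resolution $(i_t,k_t)$. We then let the weight on one strip oscillate in the
first coordinate at the finer level $i_{t+1}$. This part is not cancelled. The
sieve can represent it only at the coarser level $k_{t+1}$ in the second
coordinate, so it is spread over a wider region, where the step is repeated.

Part (ii) places no restriction on the values of $f$ and $h$ outside $Q$. Many
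chains can therefore be built into one density.

\begin{lemma}\label{l-glue}
Let $Q_1,Q_2,\dots$ be squares in $[0,1]^2$ with disjoint interiors. Let
$w_\nu:Q_\nu\to[1/2,\kappa/2]$ be measurable, where $\kappa\ge2$. Let $h_\nu$
be continuous and supported in the interior of $Q_\nu$, with
$\|h_\nu\|_{\cH^p}\le1$ and $\|h_\nu\|_\infty\to0$. Then some $f\in\cF(\kappa)$
of two variables is proportional to $w_\nu$ almost everywhere on each $Q_\nu$,
and $(N+1)^{-2}\sum_\nu h_\nu\in\cH^p$.
\end{lemma}

Dyadic squares of prescribed sizes and total area at most $1/16$ can always be
placed in $[1/4,1/2]^2$ with disjoint interiors, by placing the largest first.
We apply Proposition \ref{p-chain} only with
\begin{equation}\label{mdef}
m=\lfloor(L_\kappa-1)/C_0\rfloor ,
\end{equation}
so that $2^{C_0m}\le\kappa/2$. We fix $\kappa_0$ so large that $m\ge m_0$ and
$m\ge L_\kappa/(2C_0)$ for $\kappa\ge\kappa_0$. Since $m_0\ge4C_0$, each factor
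in (\ref{gain}) is at least $2^{\min(g_t,m)/4}$.

\section{Brief review of wavelet sieves}\label{s-review}

Let $(\varphi,\psi)$ be a Daubechies pair of order $N\ge2$, supported in
$[-N+1,N]$. Let $E_j$ be the orthogonal projection of $L^2[0,1]$ onto $V_j$.
Put $\Delta_{j_0}=E_{j_0}$ and $\Delta_j=E_j-E_{j-1}$ for $j>j_0$. We use the
following facts from \cite{Daubechies} and \cite{CDV}.

\begin{itemize}
\item[(W1)] The spaces $V_j$ are nested and contain the polynomials of degree
less than $N$. The ranges of $E_j$ and $\Delta_j$ have orthonormal bases of
continuous functions that are bounded by $C2^{j/2}$ and supported in intervals
of length $C2^{-j}$, at most $C$ of which are nonzero at any point. Hence the
kernel of $E_j$ is bounded by $C2^j$ and vanishes at distance greater than
$C2^{-j}$ from the diagonal.
\item[(W2)] $\varphi$ and $\psi$ are H\"older continuous with some exponent
$\vartheta>0$, and $\sum_{r\in\mathbb Z}\varphi(y-r)=1$.
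\item[(W3)] Let $j$ exceed a constant. On functions supported in $[1/4,3/4]$,
$E_j$ agrees with the projection of $L^2(\mathbb R)$ onto the span of
$\{\varphi(2^j\cdot-r):r\in\mathbb Z\}$. A function $\psi(2^{j-1}\cdot-r)$
supported in $[1/4,3/4]$ lies in the range of $\Delta_j$.
\end{itemize}

\paragraph{Atoms}
We call $\psi(2^{j-1}\cdot-r)/\|\psi\|_\infty$ an \emph{atom of level $j$}. Fix
an interval of positive length on which $|\psi|\ge\|\psi\|_\infty/2$. The
corresponding interval for an atom is its \emph{core}. On its core, an atom has
constant sign and modulus at least $1/2$.

\paragraph{Tensor products}
For a vector $j$ put $\Delta_j=\Delta_{j_1}\otimes\dots\otimes\Delta_{j_d}$.
The projection onto $B_\Lambda$ under Lebesgue measure is
$P_\Lambda=\sum_{j\in\Lambda}\Delta_j$. Let $b^K=(b_1,\dots,b_K)'$ be the
resulting orthonormal tensor basis of $B_\Lambda$. We have
$K\asymp\sum_{j\in\Lambda}2^{|j|}$, so (W1) gives
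\begin{equation}\label{basis}
\|b^K(x)\|\le C\sqrt K,\qquad
\sum_{k=1}^K|b_k(x)|\le C\sum_{j\in\Lambda}2^{|j|/2}\le C\sqrt{K\,\#\Lambda}.
\end{equation}
Every $f\in\cF(\kappa)$ takes values in $[1/\kappa,\kappa]$. Therefore
$\|P_{\Lambda,f}h\|_\infty\le C\sqrt K\|P_{\Lambda,f}h\|_2\le
C\sqrt{\kappa K}\|h\|_\infty$.

\paragraph{Approximation}
By Whitney's theorem \citep{DL}, the uniform distance from a continuous
function on an interval to the polynomials of degree less than $N$ is at most a
constant times the supremum of its $N$th differences there. With (W1), this
gives
$\|\Delta_jg\|_\infty\le C\sup_{\tau\le C2^{-j}}\|\nabla^N_\tau g\|_\infty$ for
univariate $g$ and $j>j_0$. Applying this in each coordinate yields
$\|\Delta_jh\|_\infty\le C2^{-p|j|}$ for $h\in\cH^p$. Summing over $|j|>J$
gives the standard estimate
\begin{equation}\label{approx}
\|h-P_{\Lambda_J}h\|_\infty\le CJ^{d-1}2^{-pJ},\qquad h\in\cH^p .
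\end{equation}

\section{Proofs}\label{s-proofs}

\subsection{Proofs for Section \ref{s-rates}}

This subsection uses the results of Section \ref{s-stable}, which are proved
independently in Section \ref{s-proofs3}. Let $\widetilde h_\Lambda$ be the LS
fit to the noiseless values $h_0(X_i)$, and let
$\delta_\Lambda=\min_{g\in B_\Lambda}\|h_0-g\|_\infty$. Then
\begin{equation}\label{lebesgue}
\delta_\Lambda\le\|\widehat h_\Lambda-h_0\|_\infty,\qquad
\|P_{\Lambda,f}h_0-h_0\|_\infty\le(1+\|P_{\Lambda,f}\|_\infty)\,\delta_\Lambda .
\end{equation}
Put $G=E[b^K(X_i)b^K(X_i)']$, let $\widehat G$ be its sample analogue, and let
$\omega_n=(\log n)^{d+1}$.

\begin{lemma}\label{l-sample}
Let Assumption \ref{a-data} hold and fix $\beta<1$. Uniformly over
$f\in\cF(\kappa)$ and bounded $h_0$, the following hold wpa1, simultaneously
for all index sets with $K\le n^\beta$:
\begin{itemize}
\item[(i)] $\widehat G$ is invertible and $\|\widehat G^{-1}\|\le2\kappa$;
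\item[(ii)] $\|\widetilde h_\Lambda-P_{\Lambda,f}h_0\|_2\le
4\kappa^3\omega_n\sqrt{K/n}\,\delta_\Lambda$;
\item[(iii)] each coefficient of $\widehat h_\Lambda-\widetilde h_\Lambda$ in
the basis $b^K$ has modulus at most $\omega_n/\sqrt n$.
\end{itemize}
On this event, for large $n$,
\begin{equation}\label{transfer}
\|\widehat h_\Lambda-P_{\Lambda,f}h_0\|_\infty\le
(\log n)^{2d+1}\sqrt{K/n}\,\big(1+\sqrt K\delta_\Lambda\big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l-sample}]
Each index set in question lies in $\{j:|j|\le\log_2n\}$. So
$\#\Lambda\le C(\log n)^d$, and there are at most $\exp\{C(\log n)^d\}$ such
sets. It suffices to bound each failure probability, for a fixed $\Lambda$, by
$2n\exp(-c_\kappa\omega_n^2)$, where $c_\kappa>0$ may depend on $\kappa$.

The inequality of \cite{Tropp} states that independent centered symmetric
$K\times K$ matrices with $\|\Xi_i\|\le R$ and $\|\sum_iE\Xi_i^2\|\le\sigma^2$
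satisfy
\[
\mathbb P\Big(\Big\|\sum_i\Xi_i\Big\|\ge t\Big)\le
2K\exp\Big(\frac{-t^2/2}{\sigma^2+Rt/3}\Big).
\]
Take $\Xi_i=(b^K(X_i)b^K(X_i)'-G)/n$. By (\ref{basis}) we may take $R$ and
$\sigma^2$ equal to $C\kappa K/n$. Hence
$\|\widehat G-G\|\le\omega_n\sqrt{K/n}=o(1)$ with the required probability. The
eigenvalues of $G$ lie in $[1/\kappa,\kappa]$, so (i) follows.

Let $g$ attain $\delta_\Lambda$ and put
$\mu=E[b^K(X_i)(h_0-g)(X_i)]$, with sample analogue $\widehat\mu$. By Bessel's
inequality, $\|\mu\|\le\kappa\delta_\Lambda$. The variable
$\|\widehat\mu-\mu\|$ has mean at most $C\sqrt{K/n}\,\delta_\Lambda$, and it
changes by at most $C\sqrt K\delta_\Lambda/n$ when one observation changes. By
the bounded differences inequality it is at most
$\omega_n\sqrt{K/n}\,\delta_\Lambda$ with the required probability. The
coefficient vector of $\widetilde h_\Lambda-P_{\Lambda,f}h_0$ is
\[
\widehat G^{-1}(\widehat\mu-\mu)+\widehat G^{-1}(G-\widehat G)G^{-1}\mu ,
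\]
which gives (ii).

Given the regressors, the coefficient vector of
$\widehat h_\Lambda-\widetilde h_\Lambda$ is $N(0,\widehat G^{-1}/n)$. So (iii)
follows from (i) and the Gaussian tail bound. Finally, (\ref{transfer}) follows
from (ii), (iii) and (\ref{basis}).
\end{proof}

\begin{lemma}\label{l-noise}
Let Assumption \ref{a-data} hold. Let $J_n\to\infty$ be integers with
$2^{J_n}\le n^\beta$ for some $\beta<1$. Then wpa1, every LS solution on every
index set that has an element with $|j|\ge J_n$ satisfies
$\|\widehat h_\Lambda-h_0\|_\infty\ge\sqrt{2^{J_n}/(2n)}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l-noise}]
Such a set $\Lambda$ has an element $j$ with $|j|=J_n$. Let $\Pi_\Lambda$ and
$\Pi_j$ be the orthogonal projections of $\mathbb R^n$ onto the vectors of
sample values of functions in $B_\Lambda$ and in
$V_{j_1}\otimes\dots\otimes V_{j_d}$. Let $\epsilon$ and $H_0$ be the vectors
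with entries $\epsilon_i$ and $h_0(X_i)$. The vector of sample values of
$\widehat h_\Lambda-h_0$ is $\Pi_\Lambda\epsilon-(I-\Pi_\Lambda)H_0$, and its
two terms are orthogonal. Hence
\[
n\|\widehat h_\Lambda-h_0\|_\infty^2\ge\|\Pi_\Lambda\epsilon\|^2
\ge\|\Pi_j\epsilon\|^2 .
\]
By Lemma \ref{l-sample}(i), wpa1 all the $\Pi_j$ with $|j|=J_n$ have rank
$2^{J_n}$. Given the regressors, each $\|\Pi_j\epsilon\|^2$ is then chi-squared
with $2^{J_n}$ degrees of freedom, and it is below half its mean with
probability at most $\exp(-c2^{J_n})$. There are at most $(J_n+1)^d$ such $j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p-bench}]
Write $P=P_{\Lambda_J}$, $\Lambda'=\Lambda_{J'}$ and $K=\dim B_{\Lambda_J}$.
Lemma \ref{l-sample} applies to $\Lambda'$ because $p>1/2$. We have
\[
\bar h-h_0=P(\widehat h_{\Lambda'}-\widetilde h_{\Lambda'})
+P(\widetilde h_{\Lambda'}-h_0)+(Ph_0-h_0).
\]
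By part (iii) of the lemma and (\ref{basis}), the first term is at most
$(\log n)^C\sqrt{K/n}$ in sup norm. By part (ii) and (\ref{approx}),
$\|\widetilde h_{\Lambda'}-h_0\|_2\le(\sqrt\kappa+1)\delta_{\Lambda'}\le
(\log n)^C/\sqrt n$. So the second term obeys the same bound, by (\ref{basis}).
The third term is bounded by (\ref{approx}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-best}]
For $J=\lfloor(\log_2n)/(2p+1)\rfloor$ we have
$2^{-pJ}\asymp\sqrt{2^J/n}\asymp r_n$. If $\Lambda\subseteq\Lambda_{J+o(J)}$,
then $K\le n^{1/(2p+1)+o(1)}$. Since $p>1/2$, it follows that
$(\log n)^{2d+1}K/\sqrt n\to0$. So (\ref{transfer}) gives, wpa1 and for all
these index sets,
\begin{equation}\label{transfer2}
\|\widehat h_\Lambda-P_{\Lambda,f}h_0\|_\infty\le
(\log n)^{2d+1}\sqrt{K/n}+\delta_\Lambda .
\end{equation}

\textbf{Part (1).} Let $\Lambda=\Lambda_{J,s}$. In each coordinate the corners
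have at most $J/s+d$ gaps, so $\ell_\kappa(\Lambda)\le d(J/s+d)L_\kappa$. Also
$\delta_\Lambda\le CJ^{d-1}2^{-pJ}$ and $K\le CJ^{d-1}2^{J+ds}$ for large $n$.
Theorem \ref{t-upper}, (\ref{lebesgue}) and (\ref{transfer2}) give
\[
\|\widehat h_\Lambda-h_0\|_\infty\le
r_n(\log n)^C\big(2^{ds/2}+2^{C(J/s+1)L_\kappa}\big).
\]
The result follows on inserting $s=\lceil\sqrt{JL_\kappa}\,\rceil$.

\textbf{Part (2): choice of $f$ and $h_0$.} Let $m$ be as in (\ref{mdef}). For
each large integer $J$ put
\[
D=\Big\lfloor\sqrt{\frac{JL_\kappa}{72C_0(p+1)}}\Big\rfloor,\qquad
T=\Big\lfloor\frac J{8D}\Big\rfloor,\qquad
i_t=\lceil J/4\rceil+3Dt\quad(0\le t\le T).
\]
Consider all integer sequences $(k_t)$ with $|i_t+k_t-J|\le D$ for every $t$.
For large $J$, each of them defines a chain with $g_t\ge D\ge m$ and
$\min(i_0,k_T)\ge J/4$. There are $(2D+1)^{T+1}=2^{o(J)}$ of them. Give each
chain its own dyadic square of side $2^{-\lfloor J/8\rfloor}$. On this square
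use the weight $w$ and the function $c2^{-p(J+D)}\eta$ from Proposition
\ref{p-chain}.

For each $t\le T$ take one further square of the same size, with weight one.
Place in it a product $\psi_{J,t}(x,y)$ of two atoms, of levels $i_t$ and
$J-D-i_t$. On this square use $c2^{-p(J-D)}$ times a fixed smooth nonnegative
product bump, rescaled to the product of the two cores.

If $c$ is small, all these functions have $\cH^p$ norm at most one. For the
bumps this follows from the computation at the end of the proof of Proposition
\ref{p-chain}. The total area of the squares is summable over $J$, so those
with $J\ge J_0$ can be placed disjointly in $[1/4,1/2]^2$ if $J_0$ is large.
Lemma \ref{l-glue} now gives $f\in\cF(\kappa)$ and $h_0\in\cH^p$.

\textbf{Part (2): the lower bound.} Take $J=\lfloor(\log_2n)/(2p+1)\rfloor$. We
work on the events of Lemmas \ref{l-sample} and \ref{l-noise}, with $J_n=J+D$.
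Every index set falls into one of three cases.

\emph{Case 1: $\Lambda$ has an element with $|j|\ge J+D$.} Lemma \ref{l-noise}
gives $\|\widehat h_\Lambda-h_0\|_\infty\ge cr_n2^{D/2}$.

\emph{Case 2: $(i_t,J-D-i_t,j_0,\dots,j_0)\notin\Lambda$ for some $t$.} Then
$\psi_{J,t}$ is orthogonal to $B_\Lambda$ under Lebesgue measure. Hence
\[
\|\widehat h_\Lambda-h_0\|_\infty\ge
\frac{|\int\psi_{J,t}h_0|}{\|\psi_{J,t}\|_1}\ge c2^{-p(J-D)}\ge cr_n2^{D/2}.
\]

\emph{Case 3: neither of the above.} Then $\Lambda\subseteq\Lambda_{J+D}$, and
one of the chains chosen for this $J$ borders $\Lambda$. For large $J$,
\[
\frac{Tm}4\ge\frac{J}{9D}\cdot\frac{L_\kappa}{8C_0}\ge(p+1)D .
\]
So Proposition \ref{p-chain}, applied to a multiple of $h_0$, gives
\[
\|P_{\Lambda,f}h_0-h_0\|_\infty\ge c2^{-p(J+D)}2^{Tm/4}\ge cr_n2^D .
\]
By (\ref{transfer2}) and the first inequality in (\ref{lebesgue}),
\[
2\|\widehat h_\Lambda-h_0\|_\infty\ge cr_n2^D-(\log n)^Cr_n2^{D/2}
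\ge r_n2^{D/2}
\]
for large $n$.

In all three cases the error is at least $cr_n2^{D/2}$, and
$D\ge c\sqrt{\log\kappa\,\log n}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-cross}]
For $\Lambda=\Lambda_J$, the product $\sqrt K\delta_\Lambda$ is bounded, by
(\ref{approx}) and $p>1/2$. Thus (\ref{transfer}) gives, wpa1 and for all $J$
with $2^J\lesssim n^{1/(2p)}$,
\begin{equation}\label{transfer3}
\|\widehat h_{\Lambda_J}-P_{\Lambda_J,f}h_0\|_\infty\le
\tfrac12(\log n)^{3d+1}\sqrt{2^J/n}.
\end{equation}
Part (1) follows from (\ref{approx}), (\ref{lebesgue}), (\ref{transfer3}) and
$\|P_{\Lambda_J,f}\|_\infty\le C\sqrt{\kappa K}$.

For part (2), take $\alpha$, $f$ and $h_0$ from Theorem \ref{t-half}, with its
bounds valid for $J\ge J_0$. Let $J_n$ be the largest integer such that
\[
(\log n)^{3d+1}\sqrt{2^{J_n}/n}\le2^{(\alpha-p)J_n}.
\]
Then $2^{J_n}=n^{1/(2p-2\alpha+1)+o(1)}\lesssim n^{1/(2p)}$. For
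$J_0\le J\le J_n$, Theorem \ref{t-half} and (\ref{transfer3}) show that the
error is at least $\frac122^{(\alpha-p)J}\ge\frac12\sqrt{2^{J_n}/n}$. For
$J\ge J_n$ the same bound follows from Lemma \ref{l-noise}. For $J<J_0$ the
error is at least $\delta_{\Lambda_{J_0}}$, which is positive because
$P_{\Lambda_{J_0},f}h_0\ne h_0$. Therefore, wpa1,
\[
\inf_J\|\widehat h_{\Lambda_J}-h_0\|_\infty\ge
n^{-(p-\alpha)/(2p-2\alpha+1)-o(1)} .
\]
As $\kappa\to\infty$ we have $\alpha\to1/2$, and
$(p-\alpha)/(2p-2\alpha+1)\to(2p-1)/(4p)$.
\end{proof}

\subsection{Proofs for Section \ref{s-stable}}\label{s-proofs3}

We begin with the upper bound. A \emph{box of shape $j$} is a product of dyadic
intervals of lengths $2^{-j_1},\dots,2^{-j_d}$. Define
\[
\|g\|_{[j]}=\max_R\Big(\frac1{|R|}\int_Rg^2\Big)^{1/2},
\]
where the maximum is over all boxes of shape $j$ in $[0,1]^d$. Clearly,
\begin{equation}\label{mono}
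\|g\|_{[j']}\le\|g\|_{[j]}\le2^{|j-j'|/2}\|g\|_{[j']}\qquad\text{if }j'\le j .
\end{equation}
Let $E_k^{(l)}$ denote $E_k$ acting in coordinate $l$. By (W1) and the
Cauchy--Schwarz inequality, $|E_k^{(l)}g(x)|^2$ is at most $C2^k$ times the
integral of $g^2$ over a segment of length $C2^{-k}$ through $x$ in direction
$l$. Together with (\ref{mono}), this gives
\begin{equation}\label{smooth}
\|E_k^{(l)}g\|_{[j]}\le C\|g\|_{[j']}\qquad\text{if $j'_l\ge k$ and $j,j'$
agree outside coordinate $l$.}
\end{equation}
In the same way,
\begin{equation}\label{supbd}
\|(E_{k_1}\otimes\dots\otimes E_{k_d})g\|_\infty\le C\|g\|_{[j]}\qquad
\text{if }k\le j .
\end{equation}

Say that an operator $S$ on $L^2$ has \emph{reach $\varrho$ at shape $j$} if
$1_RS1_{R'}=0$ whenever the boxes $R,R'$ of shape $j$ are more than $\varrho$
positions apart in some coordinate. The restriction of $Sg$ to a box then
depends on the values of $g$ in at most $(2\varrho+1)^d$ boxes, so
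\begin{equation}\label{reach}
\|Sg\|_{[j]}\le(2\varrho+1)^{d/2}\|S\|_{L^2\to L^2}\|g\|_{[j]} .
\end{equation}
By (W1) there is a constant $\varrho_0$ with the following property. Any linear
combination of tensor products whose $l$th factor is the identity or some $E_k$
with $k\ge j_l$ has reach $\varrho_0$ at shape $j$.

\begin{lemma}\label{l-local}
Let $S$ be an orthogonal projection in $L^2$ with reach $\varrho_0$ at shape
$j$. For $f\in\cF(\kappa)$, let $S_f$ be the orthogonal projection in $L^2(f)$
onto the same subspace. Then $\|S_fg\|_{[j]}\le C\kappa^{1+d/2}\|g\|_{[j]}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l-local}]
Put $v=f/\sup f$, so that $0\le1-v\le1-1/\kappa$. The normal equations
$S(vS_fg)=S(vg)$ give
\[
S_fg=\sum_{r\ge0}\big(S(1-v)\big)^rS(vg).
\]
The $r$th operator in this series has reach $(r+1)\varrho_0$ and $L^2$ norm at
most $(1-1/\kappa)^r$. By (\ref{reach}), the norm of $S_f$ for
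$\|\cdot\|_{[j]}$ is at most
$C\sum_{r\ge0}(r+1)^{d/2}(1-1/\kappa)^r\le C\kappa^{1+d/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-upper}]
For $r\in\prod_l\{0,\dots,T_l\}$ put
$\gamma(r)=(\gamma_{1,r_1},\dots,\gamma_{d,r_d})$, and let
$\cR=\{r:\gamma(r)\in\Lambda\}$. This set is closed downwards. Put
$D_{l,0}=E_{\gamma_{l,0}}$,
$D_{l,t}=E_{\gamma_{l,t}}-E_{\gamma_{l,t-1}}$ for $t\ge1$, and
$D_r=\bigotimes_lD_{l,r_l}$. The $D_r$ are mutually orthogonal projections.
Every corner has the form $\gamma(r)$, so $P_\Lambda=\sum_{r\in\cR}D_r$.

Let $\|h\|_\infty\le1$ and $u=P_{\Lambda,f}h$. For $a\in\cR$ put
$U(a)=\|u\|_{[\gamma(a)]}$.

\textbf{Step 1: a recursion.} We show that
\begin{equation}\label{recursion}
U(a)\le C\kappa^{1+d/2}\Big(1+\sum_{a'\le a,\ a'\ne a}U(a')\Big).
\end{equation}
Let $S=\sum_{r:\,r\vee a\in\cR}D_r$. This is an orthogonal projection onto a
subspace of $B_\Lambda$. Collect the terms with a given value of $r\vee a$.
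Their sum is a tensor product whose $l$th factor is $E_{\gamma_{l,a_l}}$ or
some $D_{l,t}$ with $t>a_l$. Hence $S$ has reach $\varrho_0$ at shape
$\gamma(a)$. Since $h-u$ is orthogonal to the range of $S$ in $L^2(f)$, we have
$Su=S_f\big(h-(u-Su)\big)$. Lemma \ref{l-local} gives
\begin{equation}\label{rec1}
U(a)\le C\kappa^{1+d/2}\big(1+\|u-Su\|_{[\gamma(a)]}\big).
\end{equation}

Now $u-Su$ is the sum of $D_ru$ over those $r\in\cR$ with $r\vee a\notin\cR$.
No such $r$ satisfies $r\ge a$. Group these indices by the vector
$a'=r\wedge a$, which differs from $a$, and by the set $A=\{l:r_l>a_l\}$. The
sum over one group is
\[
\Big(\prod_{l\notin A}D_{l,a'_l}\Big)S'u ,
\]
where $D_{l,a_l'}$ acts in coordinate $l$, and $S'$ acts only in the
coordinates in $A$. The operator $S'$ is a sum of distinct products
$\bigotimes_{l\in A}D_{l,r_l}$ with $r_l>a_l=a'_l$. So it is an orthogonal
projection with reach $\varrho_0$ at shape $\gamma(a')$, and (\ref{reach})
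gives $\|S'u\|_{[\gamma(a')]}\le CU(a')$.

For $l\notin A$, the factor $D_{l,a'_l}$ involves at most two operators $E_k$,
each with $k\le\gamma_{l,a'_l}$. Applying (\ref{smooth}) in each of these
coordinates shows that the sum over the group has norm at most $CU(a')$ at
shape $\gamma(a)$. There are at most $2^d$ groups for each $a'$. With
(\ref{rec1}), this proves (\ref{recursion}).

\textbf{Step 2: solving the recursion.} Put
\[
\Psi(a)=\sum_{l=1}^d\sum_{t=1}^{a_l}
\min\{\gamma_{l,t}-\gamma_{l,t-1},L_\kappa\}\le\ell_\kappa(\Lambda).
\]
We prove by induction on $|a|$ that $U(a)\le2^{C_1(\Psi(a)+L_\kappa)}$ for a
suitable constant $C_1\ge1$.

Suppose first that, for some $l$ with $a_l\ge1$, the last gap
$g=\gamma_{l,a_l}-\gamma_{l,a_l-1}$ is at most $L_\kappa$. Let $a'$ be $a$ with
$a_l$ lowered by one. Then $\Psi(a)=\Psi(a')+g$, and $U(a)\le2^{g/2}U(a')$ by
(\ref{mono}). The claim for $a$ follows.

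Otherwise all last gaps exceed $L_\kappa$; this includes the case $a=0$. Every
truncated gap is at least one. So every $a'\le a$ with $a'\ne a$ has
\[
\Psi(a')+L_\kappa\le\Psi(a)-(|a-a'|-1).
\]
The sum in (\ref{recursion}) is therefore at most $2^{d+1}2^{C_1\Psi(a)}$, and
$U(a)\le C\kappa^{1+d/2}2^{C_1\Psi(a)}$ with $C$ independent of $C_1$. Since
$\kappa\ge2$, we can fix $C_1$ so that $C\kappa^{1+d/2}\le\kappa^{C_1}$. This
completes the induction.

Finally, (\ref{supbd}) gives
$\|u\|_\infty\le\sum_{r\in\cR}\|D_ru\|_\infty\le C\sum_{r\in\cR}U(r)$, and
$\#\cR\le\prod_l(T_l+1)\le2^{\ell_\kappa(\Lambda)}$.
\end{proof}

We turn to the lower bounds. The next lemma is the amplification step, stated
on the real line at unit scale. Let
$\Phi(y)=(\varphi(y-r))_{r\in\mathbb Z}\in\ell^2$. For a bounded, compactly
supported function $g$, let
\[
\cE g(y)=\Big\langle\int\Phi g,\ \Phi(y)\Big\rangle
\]
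be its projection onto the span of the integer translates of $\varphi$.

\begin{lemma}\label{l-lever}
There are constants $b,\delta,c_0,C>0$ and an interval $I_0\subset[b/2,b]$ of
positive length with the following property. Let $M\ge1$ and let $\sigma$ be a
bounded probability density on $[0,\delta]$. Then there are intervals
$I_+,I_-\subset[b/2,b]$, disjoint from each other and from $I_0$, with uniform
probability densities $\rho_+,\rho_-$, and a function $\nu_0$ supported in
$I_0$, such that
\[
\nu=M(\rho_+-\rho_-)+\nu_0,\qquad\chi=\cE(\sigma-\nu)
\]
satisfy:
\begin{itemize}
\item[(i)] $\chi\ge c_0/M$ on $I_+$ and $\chi\le-c_0/M$ on $I_-$;
\item[(ii)] $\chi\ge c_0$ and $|\nu_0|\le\chi/4$ on $I_0$;
\item[(iii)] $\|\chi\|_\infty\le C$, $\chi$ vanishes outside $[-C,C]$, and
$\|\rho_\pm\|_\infty\le CM^{1/\vartheta}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l-lever}]
By (W2), $\Phi$ is bounded and H\"older continuous, and its entries sum to one.
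The function $\chi^0(y)=\langle\Phi(0),\Phi(y)\rangle$ is continuous, compactly
supported and positive at zero. Let $b$ be its smallest positive zero.

Let $H$ be the span of $\{\Phi(y):b/2\le y\le b\}$. It is finite dimensional.
By continuity it is already spanned by the vectors with $y<b$, and hence by
those with $y$ in some interval $I_0=[b/2,b']$, where $b/2<b'<b$. The map
$\nu_0\mapsto\int_{I_0}\Phi\nu_0$ sends $C(I_0)$ onto $H$, because a vector of
$H$ orthogonal to its range is orthogonal to $\Phi(y)$ for all $y\in I_0$. So
this map has a bounded right inverse. Let $\iota\in H$ represent the functional
that sums the entries of a vector in $H$. Then
$\langle\iota,\Phi(y)\rangle=1$ on $[b/2,b]$.

Let $\varepsilon<\min\{1,\|\Phi(b')-\Phi(b)\|\}$ be a small positive constant,
to be fixed below. The norm here is positive because $\chi^0(b')>0=\chi^0(b)$.
By continuity there is $y_*\in(b',b)$ with
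$\|\Phi(y_*)-\Phi(b)\|=\varepsilon/M$. Put
\[
z=M\big(\Phi(y_*)-\Phi(b)\big),\qquad
v=z-\tfrac12\langle z,\Phi(y_*)+\Phi(b)\rangle\,\iota .
\]
Then $v\in H$, $\|v\|\le C\varepsilon$, and
\[
\langle v,\Phi(y_*)\rangle=\frac{\varepsilon^2}{2M},\qquad
\langle v,\Phi(b)\rangle=-\frac{\varepsilon^2}{2M}.
\]
So $\chi^1=\chi^0+\langle v,\Phi\rangle$ is at least $\varepsilon^2/(2M)$ at
$y_*$ and equals $-\varepsilon^2/(2M)$ at $b$.

Let $\tau=(c\varepsilon^2/M)^{1/\vartheta}$, with $c$ so small that $\Phi$ and
$\chi^1$ vary by at most $\varepsilon^2/(4M)$ on any interval of length $\tau$.
Put $I_+=[y_*,y_*+\tau]$ and $I_-=[b-\tau,b]$. Then
$\pm\chi^1\ge\varepsilon^2/(4M)$ on $I_\pm$. These signs force $I_+$ and $I_-$
to be disjoint subsets of $[y_*,b]$. Moreover
$\|M\int\Phi(\rho_+-\rho_-)\|\le2\varepsilon$.

Let $\xi=\int\Phi\sigma-\Phi(0)$, and choose $\delta\le b$ so small that
$\|\xi\|\le\varepsilon$ for every $\sigma$. Let $\xi_H$ be the orthogonal
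projection of $\xi$ onto $H$. Use the right inverse to choose $\nu_0$ on $I_0$
with
\[
\int\Phi\nu_0=\xi_H-v-M\int\Phi(\rho_+-\rho_-),\qquad
\|\nu_0\|_\infty\le C\varepsilon .
\]
Then $\int\Phi(\sigma-\nu)=\Phi(0)+v+(\xi-\xi_H)$. The last term is orthogonal
to $H$, so $\chi=\chi^1$ on $[b/2,b]$. This gives (i). On $I_0$ we have
$\chi\ge\min_{I_0}\chi^0-C\varepsilon$, and the minimum is positive. So (ii)
holds once $\varepsilon$ is fixed small enough. For (iii), note that
$\int\Phi(\sigma-\nu)$ has bounded norm, that $\sigma-\nu$ is supported in
$[0,b]$, and that $\|\rho_\pm\|_\infty=1/\tau$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p-chain}]
Write $(x,y)$ for the first two coordinates and $(x_0,y_0)$ for the center of
$Q$. We take $m_0$ large several times below. No other constant depends on
$m_0$, so we may also require $m_0\ge4C_0$.

\textbf{Step 1: the factors in $x$.} Let $F_0$ be an atom of level $i_0$
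supported within distance $C2^{-i_0}$ of $x_0$. Suppose that $F_t$ is a sum of
atoms of level $i_t$ with disjoint supports. In the core of each of them, place
at least $c2^{i_{t+1}-i_t}$ atoms of level $i_{t+1}$ with disjoint supports.
This is possible if $m_0$ is large. Let $F_{t+1}$ be the sum of the new atoms,
and put $F_{T+1}=0$. Then
\begin{equation}\label{nested}
|F_{t'}|\le2|F_t|\qquad\text{for }t'>t,
\end{equation}
and the cores of the atoms of $F_T$ have total length at least
$c^{T+1}2^{-i_0}$.

\textbf{Step 2: the factors in $y$.} For a function $g$ on $\mathbb R$ write
$g^{[t]}(y)=2^{k_t}g(2^{k_t}(y-y_0))$. Since $2^{k_t}y_0$ is an integer, (W3)
gives $E_{k_t}g^{[t]}=(\cE g)^{[t]}$ for $g$ supported in $[0,b]$.

Let $c_1\le1$ be a small constant, fixed in Step 4. Put
$M_t=c_12^{\min(g_t,m)/2}$ for $t<T$, and $M_T=1$. All $M_t$ are at least one
if $m_0$ is large. Let $\sigma_0$ be the uniform density on $[0,\delta]$. Given
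$\sigma_t$, apply Lemma \ref{l-lever} with $M=M_t$ to obtain $I_{\pm,t}$,
$\rho_{\pm,t}$, $\nu_t$ and $\chi_t$. For $t<T$ put
$\sigma_{t+1}(y)=2^{g_t}\rho_{+,t}(2^{g_t}y)$. This is a probability density on
$[0,\delta]$ if $m_0$ is large, and
\begin{equation}\label{handoff}
\sigma_{t+1}^{[t+1]}=\rho_{+,t}^{[t]} .
\end{equation}

\textbf{Step 3: the normal equations.} Let $\lambda_0=1$ and
$\lambda_{t+1}=\lambda_tM_t/4$. Define
\begin{align*}
u&=\sum_{t=0}^T\lambda_tF_t\otimes\chi_t^{[t]},\qquad\qquad
e=F_0\otimes(\cE\sigma_0)^{[0]},\\
q&=\sum_{t=0}^T\Big(\lambda_tF_t\otimes\nu_t^{[t]}
-\lambda_{t+1}F_{t+1}\otimes\rho_{+,t}^{[t]}\Big).
\end{align*}
All three functions are supported in $Q$, because $Q$ is admissible and $m_0$
is large.

Suppose that the chain borders $\Lambda$. The function $F_t$ lies in the range
of $\Delta_{i_t}$, and constants lie in $V_{j_0}$. Hence
$P_\Lambda(F_t\otimes g)=F_t\otimes E_{k_t}g$ for every $g$. In particular
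$u\in B_\Lambda$. By (\ref{handoff}),
\[
P_\Lambda q=\sum_{t=0}^T\lambda_tF_t\otimes(\cE\nu_t)^{[t]}
-\sum_{t=1}^T\lambda_tF_t\otimes(\cE\sigma_t)^{[t]}=e-u .
\]
Therefore
\begin{equation}\label{normal}
\int(u+q)v=\int ev\qquad\text{for all }v\in B_\Lambda .
\end{equation}

\textbf{Step 4: the weight.} We show that $u+q=wu$ for a suitable $w$. Let
\[
Z_t=\big\{(x,y):\ F_t(x)\ne0,\ \ 2^{k_t}(y-y_0)\in
I_0\cup I_{+,t}\cup I_{-,t}\big\}.
\]
These sets are disjoint, and by (\ref{nested}) the $t$th summand of $q$
vanishes outside $Z_t$. Fix $(x,y)\in Z_t$.

The summands of $u$ with index $t'<t$ vanish at $(x,y)$ if $m_0$ is large,
because $2^{k_{t'}}(y-y_0)\ge2^{m_0}b/2$. To bound the later summands, note
that $M_{t'}^2\le c_1^22^{g_{t'}}$ for $t'<T$. Thus
\[
\frac{\lambda_{t'+1}2^{k_{t'+1}}}{\lambda_{t'}2^{k_{t'}}}
=\frac{M_{t'}2^{-g_{t'}}}4\le\frac{c_1^2}{4M_{t'}}\le\frac14 .
\]
By (\ref{nested}) and Lemma \ref{l-lever}(iii), the summands with $t'>t$
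contribute at most $Cc_1^2M_t^{-1}\lambda_t2^{k_t}|F_t(x)|$ in total. The $t$th
summand has modulus at least $c_0M_t^{-1}\lambda_t2^{k_t}|F_t(x)|$. Fix $c_1$
so small that $Cc_1^2\le c_0/2$. Then
\begin{equation}\label{dominant}
\frac12\le\frac{u(x,y)}{\lambda_tF_t(x)\chi_t^{[t]}(y)}\le\frac32
\qquad\text{on }Z_t .
\end{equation}

We now compare $q$ with $u$ on the three parts of $Z_t$. On the part given by
$I_0$, Lemma \ref{l-lever}(ii) and (\ref{dominant}) give $|q|\le|u|/2$. On the
parts given by $I_{-,t}$ and $I_{+,t}$ we have, respectively,
\[
q=-\lambda_tM_tF_t\otimes\rho_{-,t}^{[t]}\qquad\text{and}\qquad
q=\lambda_tM_t\big(F_t-\tfrac14F_{t+1}\big)\otimes\rho_{+,t}^{[t]},
\]
and $\frac14|F_{t+1}|\le\frac12|F_t|$. By Lemma \ref{l-lever}(i), (iii) and
(\ref{dominant}), on both of these parts $0\le q/u\le CM_t^{2+1/\vartheta}$.

Put $w=1+q/u$ on $\bigcup_tZ_t$ and $w=1$ elsewhere in $Q$. Then $wu=u+q$.
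Since $M_t\le2^{m/2}$, we have $1/2\le w\le2^{C_0m}$ for a large constant
$C_0$.

\textbf{Step 5: the function $\eta$.} Fix a smooth nonzero bump with values in
$[0,1]$ and support in $(0,1)$. Let $\eta_1(x)$ be the sum of copies of this
bump rescaled to the cores of the atoms of $F_T$, each multiplied by the sign
of $F_T$ there. Let $\eta_2(y)$ be a copy rescaled to $y_0+2^{-k_T}I_0$. Put
$\eta=\eta_1\otimes\eta_2$. For $0<p<N$,
\[
\|\nabla^N_\tau\eta_1\|_\infty\le C\min\{1,(2^{i_T}\tau)^N\}\le
C(2^{i_T}\tau)^p,
\]
and the same holds for $\eta_2$ with $k_T$ in place of $i_T$. This proves (i).

The support of $\eta$ lies in $Z_T$, where $e$ vanishes because $T\ge1$. By
(\ref{dominant}), Lemma \ref{l-lever}(ii) and Step 1,
\[
\int wu\eta\ge c^{T+2}\lambda_T2^{-i_0},\qquad\text{while}\qquad
\|e\|_1\le C2^{-i_0}.
\]
Let $f$ and $h$ be as in (ii). The function $wu$ is a constant multiple of
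$fu$, and $u\in B_\Lambda$. So (\ref{normal}) and the definition of
$P_{\Lambda,f}$ give
\[
\int e\,P_{\Lambda,f}h=\int wu\,P_{\Lambda,f}h=\int wuh=\int wu\eta .
\]
Also $\int eh=\int e\eta=0$. Both norms in (\ref{gain}) are therefore at least
\[
\frac{\int wu\eta}{\|e\|_1}\ge c\prod_{t=0}^{T-1}(cM_t).
\]
This is (\ref{gain}), after increasing $C_0$ if necessary.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l-glue}]
Let $w=w_\nu$ in the interior of $Q_\nu$ and $w=1$ elsewhere, and take
$f=w/\int w$. The functions $h_\nu$ have disjoint supports and
$\|h_\nu\|_\infty\to0$, so their sum converges uniformly and is continuous. A
mixed difference in the first two coordinates involves at most $(N+1)^2$
points, so at most $(N+1)^2$ of the $h_\nu$ contribute to it. Differences in
any other coordinate vanish.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-lower}]
By symmetry we may assume that the gaps in the second coordinate contribute at
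least half of $\ell_\kappa(\Lambda)$. Order the corners so that their first
coordinates increase strictly. Their second coordinates then decrease strictly.
Discard the first $m_0+2$ and the last $m_0+2$ corners, and keep every $m_0$th
corner among the rest. If fewer than two corners are kept, then
$\ell_\kappa(\Lambda)\le CL_\kappa$, and the claim follows from
$\|P_{\Lambda,f}\|_\infty\ge1$.

Otherwise the kept corners form a chain that borders $\Lambda$, and
$Q=[1/4,1/2]^2$ is admissible for it. Each $g_t$ is the sum of $m_0$
consecutive gaps in the second coordinate, and at most $C$ gaps are left out.
With $m$ as in (\ref{mdef}), it follows that
\[
\sum_{t<T}\min(g_t,m)\ge\frac1{2C_0}\sum_{t<T}\min(g_t,L_\kappa)
\ge c\,\ell_\kappa(\Lambda)-CL_\kappa .
\]
Extend $w$ by one outside $Q$, and apply Proposition \ref{p-chain} with
$f=w/\int w\in\cF(\kappa)$ and $h=\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t-half}]
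Let $m$ be as in (\ref{mdef}) and put $\alpha=1/2-2C_0/m$. Then
$\alpha\ge1/2-4C_0^2/L_\kappa$. For large $J$ put $J^*=J-(d-2)j_0$ and
\[
i_t=\lceil\sqrt J\,\rceil+mt,\qquad k_t=J^*-i_t,\qquad
0\le t\le T=\big\lfloor(J^*-2\lceil\sqrt J\,\rceil)/m\big\rfloor .
\]
This chain borders $\Lambda_J$. Squares of side $2^{m_0-\lceil\sqrt J\rceil}$
are admissible for it. Their areas are summable, so we can choose one square
for each $J\ge J_0$, with disjoint interiors. Let $w_J$ and $\eta_J$ be given
by Proposition \ref{p-chain}. Apply Lemma \ref{l-glue} to the weights $w_J$ and
the functions $c2^{-pJ}\eta_J$ to obtain $f$ and $h_0$. The density $f$ does
not depend on $p$.

The right side of (\ref{gain}) is $c2^{T(m/2-C_0)}=2^{J(1/2-C_0/m)+o(J)}$. For
large $J$ this exceeds any fixed multiple of $2^{\alpha J}$. The two claims
follow by taking $h=\eta_J$, and then taking for $h$ the multiple of $h_0$ that
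equals $\eta_J$ on the $J$th square.
\end{proof}

\end{document}
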